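# Which Losses Learn a Proximal Operator? A Classification for Learned Proximal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned proximal network (LPN) is a denoiser that is a proximal operator by construction. This constraint costs nothing only if the best unconstrained denoiser for the training loss is itself a proximal operator. That is known to be so for losses that return the posterior mean, and in the zero-bandwidth limit of proximal matching. We determine when it holds for every prior. In dimension at least two, among continuous translation-invariant losses and among smooth nondegenerate losses, LPNs can approach the Bayes risk for every compactly supported prior if and only if the loss is a weighted *exponentiated Bregman divergence*, $w(x)(1-e^{-\kappa D_H(x,c)})/\kappa$. In particular, proximal matching has this property at every bandwidth, and up to scaling and a linear change of variables it is the only bounded translation-invariant loss that does. We compute the regularizer learned by each loss in the family, and identify the losses that always learn a convex one.

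## 1 Introduction

Plug-and-play methods solve inverse problems by calling a learned denoiser where an optimization algorithm would call a proximal operator. Fang, Buchanan and Sulam (2024) made this substitution exact with two ingredients. The first is an architecture, the LPN, which can represent only proximal operators. The second is a training objective, proximal matching, which up to normalization is

$$
1-\exp\big(-\|c-x\|^2/\gamma^2\big) \tag{1.1}
$$

for an estimate $c$ of a clean signal $x$. They proved that the limit of this objective as $\gamma\searrow0$ is minimized, over all measurable denoisers, by the proximal operator of the log-prior.

Training, however, takes place at positive $\gamma$, after pretraining with the $\ell_1$ loss, and over LPNs only. If the optimal denoiser for the loss in use is not a proximal operator, a larger network will not reach it. Moreover, the limit theorem does not single out the Gaussian kernel: as its authors observe, other approximate identities serve equally well. This raises two questions. *For which losses is nothing lost by restricting the denoiser to proximal operators?* And *which regularizer does such a loss learn?*

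The closest results concern the posterior mean. Gribonval (2011) showed that it is a proximal operator under Gaussian noise, and Gribonval and Nikolova (2021) characterized the noise models for which this remains true. They fix the loss and vary the noise. We are not aware of an earlier classification in which the loss varies (see Appendix A).

We give such a classification (Theorem 4.1). The admissible losses form one explicit family, which contains the squared error and (1.1), and their regularizers have a closed form (Theorem 3.1). For translation-invariant losses no differentiability is assumed, so the result settles the $\ell_1$, Huber and truncated losses as well. For smooth losses we also let the noise and the loss vary together (Theorem B.1).

## 2 Background

A *prior* is a compactly supported probability measure $P$ on $\mathbb R^n$. We observe $y=x+\sigma v$, where $x\sim P$ and $v\sim\mathcal N(0,I)$ are independent and $\sigma>0$ is fixed. The likelihood is denoted by $p(y\mid x)$.

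**Proximal operators.** For a proper function $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, possibly nonconvex, let

$$
\operatorname{prox}_R(y)=\operatorname*{argmin}_c\ \tfrac12\|y-c\|^2+R(c).
$$

A map $f:\mathbb R^n\to\mathbb R^n$ is a *proximal operator* if, for some $R$, we have $f(y)\in\operatorname{prox}_R(y)$ for all $y$. This holds if and only if $f$ is a selection of the subdifferential of a convex function (Gribonval and Nikolova, 2020, Theorem 1). Such a map is Lebesgue measurable and *cyclically monotone*:

$$
\sum_{i=1}^m\langle f(y_i),y_{i+1}-y_i\rangle\le0\qquad\text{whenever }y_{m+1}=y_1. \tag{2.1}
$$

An LPN is the gradient of a function $\psi_\theta(y)=\mathbf w^Tz_K+b$, where

$$
z_1=g(\mathbf H_1y+\mathbf b_1),\qquad z_k=g(\mathbf W_kz_{k-1}+\mathbf H_ky+\mathbf b_k).
$$

Here $g$ is a softplus, $\mathbf w$ and $\mathbf W_k$ have nonnegative entries, and depth and width are arbitrary. The function $\psi_\theta$ is convex, so every LPN is a proximal operator.

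**Losses and Bayes denoisers.** A *loss* is a continuous function $L:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ such that

$$
L(x,x)=0,\qquad \inf_{\|c-x\|\ge\varepsilon}L(c,x)>0\quad\text{for all }x\text{ and all }\varepsilon>0 .
$$

Define

$$
r(c,y)=\int L(c,x)\,p(y\mid x)\,dP(x),\qquad \Gamma(y)=\operatorname*{argmin}_c\, r(c,y).
$$

The risk of a denoiser $f$ is $\mathcal E(f)=\mathbb E\,L(f(y),x)=\int r(f(y),y)\,dy$. The *Bayes risk* $\mathcal E^*$ is its infimum over measurable $f$, and is finite. A *Bayes denoiser* is a measurable $f$ with $f(y)\in\Gamma(y)$ for all $y$.

A Bayes denoiser need not be a proximal operator. Take the $\ell_1$ loss on $\mathbb R^2$, $\sigma=1$, and the prior on $\{0,e_1,e_2\}$ whose posterior weights are proportional to $(1,e^{y_1},e^{y_2})$. The Bayes estimate is the coordinatewise median. It equals $e_1$ at $y=(\log3,0)$ and $0$ at $y'=(\log4,\log4)$. Hence $\langle f(y')-f(y),y'-y\rangle=-\log(4/3)<0$, which violates (2.1).

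## 3 Exponentiated Bregman Losses

For a strictly convex $C^1$ function $H:\mathbb R^n\to\mathbb R$ and $\kappa\in\mathbb R$, put

$$
D_H(x,c)=H(x)-H(c)-\langle\nabla H(c),x-c\rangle,\qquad \chi_\kappa(s)=\frac{1-e^{-\kappa s}}{\kappa},
$$

with $\chi_0(s)=s$. An *exponentiated Bregman loss* is a loss of the form

$$
L(c,x)=w(x)\,\chi_\kappa\big(D_H(x,c)\big), \tag{3.1}
$$

where $w$ is positive and continuous. The case $\kappa=0$ gives weighted Bregman divergences. Taking $H=\frac12\|\cdot\|^2$ and $w=\kappa=2/\gamma^2$ gives proximal matching.

**Theorem 3.1 (The learned regularizer).** *Let $L$ be given by (3.1) and let $P$ be a prior. Define*

$$
\Lambda(\xi)=\log\int w(x)\exp\Big(\langle\xi,x\rangle-\kappa H(x)-\frac{\|x\|^2}{2\sigma^2}\Big)\,dP(x),
$$

*and, with $\Lambda^*$ its convex conjugate,*

$$
R(c)=\sigma^2\big(\Lambda^*(c)-\kappa H(c)\big)-\tfrac12\|c\|^2. \tag{3.2}
$$

*Then $\Gamma(y)=\operatorname{prox}_R(y)\ne\emptyset$ for every $y$. Moreover, the infimum of $\mathcal E$ over LPNs equals $\mathcal E^*$.*

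The proof is in Appendix C.1. When $\kappa>0$, the function $r(\cdot,y)$ can have several global minimizers and the Bayes denoiser can jump. The theorem is an equality of sets, so it covers these cases.

## 4 The Classification

We prove the converse for two classes of losses.

- **(T)** *Translation-invariant losses:* $L(c,x)=\ell(x-c)$, with no regularity beyond continuity.
- **(S)** *Smooth nondegenerate losses:* $L$ is $C^4$, and $M(c):=\nabla_c^2L(c,x)|_{x=c}$ is positive definite for every $c$.

Neither class requires convexity or symmetry.

**Theorem 4.1 (Losses compatible with proximal networks).** *Let $n\ge2$, and let $L$ be a loss of class (T) or (S). The following are equivalent.*

1. *For every prior, the infimum of $\mathcal E$ over LPNs is $\mathcal E^*$.*
2. *For every prior, the infimum of $\mathcal E$ over all proximal operators is $\mathcal E^*$.*
3. *For every prior, there is a function $R$ with $\Gamma(y)=\operatorname{prox}_R(y)\neq\emptyset$ for all $y$.*
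4. *$L$ is an exponentiated Bregman loss.*

*In class (T), these conditions hold if and only if*

$$
\ell(u)=w\,\chi_\kappa\big(\tfrac12u^TMu\big) \tag{4.1}
$$

*for constants $w>0$, $\kappa\in\mathbb R$ and $M\succ0$. When they fail, condition 2 fails for a prior with a $C^\infty$ density in class (T), and for a finitely supported prior in class (S).*

The proof occupies Appendices C.3–C.5. We note three things about the statement.

First, the bounded losses in (4.1) are those with $\kappa>0$. The Gaussian kernel of proximal matching is therefore forced by the architecture. A Laplace, Epanechnikov or higher-order kernel, at any fixed bandwidth, leaves a positive excess risk for some smooth prior, however large the network.

Second, the $\ell_1$, Huber, Charbonnier, Cauchy and Tukey losses all fail. So does the sum of the squared error and (1.1), although each term succeeds alone.

Third, the assumption $n\geq2$ is needed. On the line every nondecreasing map is a proximal operator, and the posterior median is nondecreasing (Karlin and Rubin, 1956; see also Barnes and Dytso, 2025).

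**Idea of the proof.** Near a nondegenerate Bayes estimate, the denoiser has Jacobian $-\sigma^{-2}A^{-1}B$, where the matrices $A$ and $B$ depend linearly on the posterior. Condition 2 makes this Jacobian symmetric. That is a quadratic identity in the posterior, so it extends to signed measures and can be polarized. In class (T), the identity forces $\ell$ to be constant on ellipsoids, and then forces its profile to solve $\rho''=-\kappa\rho'$. In class (S), it leads to a first-order system whose solutions are (3.1).

## 5 Consequences

**Proximal matching at a finite bandwidth.** Substituting $H=\frac12\|\cdot\|^2$ and $w=1$ in (3.2) gives the following.

**Corollary 5.1.** *Let $L(c,x)=\chi_\kappa(\frac12\|x-c\|^2)$ and $\tau=\sigma^{-2}+\kappa$. Then $\Gamma=\operatorname{prox}_{\sigma^2\Phi_\tau}$, where*

$$
\Phi_\tau=\Lambda_\tau^*-\tfrac\tau2\|\cdot\|^2,\qquad \Lambda_\tau(\xi)=\log\int e^{\langle\xi,x\rangle-\tau\|x\|^2/2}\,dP(x).
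$$

For $\tau>0$, the function $\Phi_\tau$ is the known implicit regularizer of the posterior mean at noise variance $1/\tau$ (Gribonval, 2011; Liu, 2026, Lemma 1). Proximal matching therefore learns exactly the posterior-mean regularizer for the smaller variance

$$
\frac1\tau=\frac{\sigma^2}{1+2\sigma^2/\gamma^2}.
$$

This variance is much smaller than $\sigma^2$ only when $\gamma\ll\sigma$, in every dimension. For example, the CelebA schedule reported by Fang et al. (2024) has $\gamma>8.8$ and $\sigma\le0.1$, so $1/\tau>0.9997\,\sigma^2$ throughout. This describes the population minimizer, and does not address the effect of the loss on optimization.

**Losses that learn convex regularizers.** Negative values of $\kappa$ control the Lipschitz constant of the Bayes denoiser.

**Corollary 5.2.** *Let $L$ be given by (3.1) and let $\beta>0$. Every prior has a $\beta$-Lipschitz Bayes denoiser if and only if $-\kappa H-\|\cdot\|^2/(2\beta\sigma^2)$ is convex.*

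The proof is in Appendix C.2. By Moreau's theorem, the proximal operators of closed convex functions are the $1$-Lipschitz gradients of convex functions. Combining this with Theorem 4.1, for $n\ge2$, the translation-invariant losses whose Bayes denoiser always has a convex regularizer are exactly the positive multiples of

$$
\exp\big(\tfrac12u^TMu\big)-1,\qquad M\succeq\sigma^{-2}I .
$$

The boundary case $M=\sigma^{-2}I$ has $\tau=0$. It learns the Cramér rate function $\Lambda_0^*$ of the prior, which is the regularizer used in maximum entropy on the mean (Vaisbourd et al., 2022).

## 6 Conclusion

Requiring the optimal denoiser to be a proximal operator for every prior reduces the choice of loss to a weight, a convex function and a scalar. Under translation invariance, only quadratic, Gaussian-kernel and exponential-quadratic losses remain. Two questions are left open. We have not estimated the size of the excess risk for the excluded losses. We have also not treated losses outside both (T) and (S), such as the sum of an $\ell_1$ term and a perceptual term.

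## A Related Works

**Bayes estimators as proximal operators.** The case $\kappa=0$ of the proximal representation in Theorem 3.1 follows from Gribonval (2011), since Bregman losses return a posterior mean. Its conjugate form appears in Liu (2026). Gribonval and Nikolova (2021) found the noise models in Theorem B.1, and proved them sufficient and essentially necessary for the posterior mean. Burger and Lucka (2014) represent a MAP estimator as a Bayes estimator using a loss that depends on the prior. Here one loss must serve all priors. Reehorst and Schniter (2019) emphasized Jacobian asymmetry as an obstruction to the existence of a regularizer.

**Characterizations of losses.** Banerjee, Guo and Wang (2005) showed, under smoothness assumptions, that only Bregman losses always return the mean. In such elicitation results the target functional is given. Here it is unknown, and only its dependence on $y$ is constrained. Our passage from first-order conditions to linear dependence is in the spirit of Osband's principle (Fissler and Ziegel, 2016).

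**The losses themselves.** The functions $\chi_\kappa(D_H)$ belong to the $f$-separable Bregman distortions used in robust estimation (Kobayashi and Watanabe, 2020). The Gaussian case is the correntropy loss, whose minimizer is a smoothed MAP estimate (Chen and Príncipe, 2012). Exponential-quadratic costs, and their treatment by duality, are classical in risk-sensitive control (Whittle, 1990). Our contribution is their characterization through proximal operators.

**Approximation.** The network in Appendix C.1 is a softplus version of the max-affine construction used to prove universality of input convex networks (Chen, Shi and Zhang, 2019; Huang et al., 2021).

## B Additional Theorems

The definitions of Section 2 make sense for any likelihood. In class (S), changing the noise does not make any new loss compatible.

**Theorem B.1 (Noise and loss together).** *Let $n\ge2$ and let $L$ be of class (S). Let $p(y\mid x)$ be a probability density in $y$ that is positive and $C^3$ on $\mathbb R^n\times\mathbb R^n$, and is not independent of $x$. Then condition 2 of Theorem 4.1 holds if and only if $L$ is an exponentiated Bregman loss and*

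$$
p(y\mid x)=\exp\big(\lambda\langle x,y\rangle-a(x)-b(y)\big) \tag{B.1}
$$

*for a constant $\lambda>0$ and functions $a,b$.*

The proof is in Appendix C.6.

## C Proofs

### C.1 Proof of Theorem 3.1

Let $X$ be the convex hull of the support of $P$. The function $\Lambda$ is finite, smooth and convex. Its conjugate is proper, lower semicontinuous, and infinite outside the compact set $X$. Fix $y$, put $t=y/\sigma^2$, and define

$$
a(m)=\langle t,m\rangle-\Lambda^*(m)+\kappa H(m).
$$

Then $\operatorname{prox}_R(y)=\operatorname{argmax}a$, and this set is nonempty.

If $\kappa=0$, then $r(c,y)$ is a positive multiple of $\int D_H(x,c)\,d\nu(x)$, where $\nu$ is a probability measure with mean $m^*=\nabla\Lambda(t)$. The integral equals $\int D_H(x,m^*)\,d\nu+D_H(m^*,c)$. Hence $\Gamma(y)=\{m^*\}=\operatorname{argmax}a$.

If $\kappa\ne0$, then $r(c,y)$ is a positive multiple of $(C-e^{b(c)})/\kappa$, where $C$ does not depend on $c$ and

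$$
b(c)=\Lambda\big(t+\kappa\nabla H(c)\big)+\kappa H(c)-\kappa\langle\nabla H(c),c\rangle .
$$

Since $\Lambda=\Lambda^{**}$,

$$
b(c)=\max_m\ \{a(m)-\kappa D_H(m,c)\}. \tag{C.1}
$$

For $\kappa>0$ we have $\Gamma(y)=\operatorname{argmax}b$. By (C.1), $b(c)\le\max a$. Equality holds exactly when $D_H(m,c)=0$ for some maximizer $m$ of $a$, that is, when $c$ maximizes $a$.

For $\kappa<0$ we have $\Gamma(y)=\operatorname{argmin}b$. Now $a$ is strictly concave on its domain, and its unique maximizer $m^*$ satisfies $t+\kappa\nabla H(m^*)\in\partial\Lambda^*(m^*)$. Thus, for $c=m^*$, the maximum in (C.1) is attained at $m=m^*$, and $b(m^*)=a(m^*)$. For any other $c$,

$$
b(c)\ge a(m^*)+|\kappa|D_H(m^*,c)>a(m^*).
$$

This proves $\Gamma=\operatorname{prox}_R$ in all cases.

It remains to construct the networks. The function

$$
\psi(y)=\max_c\ \{\langle y,c\rangle-\tfrac12\|c\|^2-R(c)\}
$$

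is convex and Lipschitz, and $\Gamma(y)\subset\partial\psi(y)\cap X$. So $\Gamma(y)=\{\nabla\psi(y)\}$ almost everywhere. Taking supporting affine functions at a dense sequence of points, write $\psi=\sup_{j\ge0}l_j$, where each $l_j$ has slope in $X$.

Fix $k\geq1$, use $l_0,\dots,l_k$, and replace $l_{k+1}$ by the constant $-k$. With $g(s)=k^{-1}\log(1+e^{ks})$, set

$$
z_1=g(l_0-l_1),\qquad z_j=g(z_{j-1}+l_{j-1}-l_j),\quad 2\le j\le k+1 .
$$

By induction, $z_j+l_j=k^{-1}\log\sum_{i\le j}e^{kl_i}$. Therefore $\psi_k=z_{k+1}-k$ is an LPN potential, its gradient lies in $\operatorname{conv}(X\cup\{0\})$, and $\psi_k\to\psi$ pointwise. By convexity, $\nabla\psi_k\to\nabla\psi$ wherever $\psi$ is differentiable (Rockafellar, 1970, Theorem 24.5). Bounded convergence gives $\mathcal E(\nabla\psi_k)\to\mathcal E^*$. ∎

### C.2 Proof of Corollary 5.2

Put $G=\sigma^2(\Lambda^*-\kappa H)$, so that $\psi=G^*$. We use the standard fact that a closed proper convex function is $1/\beta$-strongly convex if and only if its conjugate has a $\beta$-Lipschitz gradient. Under the stated condition $G$ is $1/\beta$-strongly convex, which proves sufficiency.

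Conversely, a $\beta$-Lipschitz Bayes denoiser $f$ is a continuous selection of $\partial\psi$. So $f=\nabla\psi$, and $\psi^*$ is $1/\beta$-strongly convex. We also have

$$
G(f(y))=\langle y,f(y)\rangle-\psi(y)=\psi^*(f(y)).
$$

The range of $\nabla\psi$ contains the relative interior of $\operatorname{dom}\psi^*$, so $G=\psi^*$ there.

Take $P$ uniform on the two points $c\pm Te$, with $\|e\|=1$. Then $G$ is $1/\beta$-strongly convex on the open segment between them. On this segment $s\mapsto\Lambda^*(c+se)$ is a negative binary entropy plus an affine function, and its second derivative is $1/(T^2-s^2)$. Letting $T\to\infty$ shows that $-\sigma^2\kappa H$ is $1/\beta$-strongly convex on every line. ∎

### C.3 Proof of Theorem 4.1: a quadratic identity

Theorem 3.1 shows that condition 4 implies conditions 1 and 3, and each of these implies condition 2. Also, (4.1) is a case of (3.1). It remains to deduce from condition 2 the form (4.1) in class (T), and the form (3.1) in class (S).

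Call $c$ a *stable minimizer* of a $C^2$ function $F$ if $\nabla^2F(c)\succ0$ and $\inf_{\|c'-c\|\ge\varepsilon}F(c')>F(c)$ for all $\varepsilon>0$.

**Lemma C.1 (Perturbation).** *Let $F\ge0$ have a stable minimizer $c$. Suppose that, as $t\to0$, we have $F_t\to F$ in $C^2$ near $c$, and $F_t\ge(1-\varepsilon_t)F$ on $\mathbb R^n$ with $\varepsilon_t\to0$. Then for small $t$, $F_t$ has a stable minimizer $c_t$, and $c_t\to c$. If also $\nabla F_t(c)=0$, then $c_t=c$.*

*Proof.* Take any sufficiently small closed ball centered at $c$. For small $t$, the Hessian of $F_t$ is positive definite on the ball, and the infimum of $F_t$ outside its interior exceeds $F_t(c)$. So the global minimizer is the unique critical point in the ball, and it is stable. ∎

**Lemma C.2 (Symmetry of the Jacobian).** *Let the likelihood be positive and continuous, and let $P$ be a prior for which $r$ is $C^2$. Suppose that proximal operators approach the Bayes risk for $P$, and that $r(\cdot,y_0)$ has a stable minimizer. Then near $y_0$ the Bayes estimate $f^*(y)$ is unique and $C^1$, and $Df^*(y_0)$ is symmetric and positive semidefinite.*

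*Proof.* As $y\to y_0$, the ratio $p(y\mid x)/p(y_0\mid x)$ tends to $1$ uniformly on the support of $P$. By Lemma C.1 and the implicit function theorem, there is a ball $U$ about $y_0$ on which $r(\cdot,y)$ has a stable minimizer $f^*(y)$, and $f^*$ is $C^1$ on $U$.

Let $f_k$ be proximal operators with $\mathcal E(f_k)\to\mathcal E^*$. Replacing $f_k$ by $f^*$ on $U$ shows that

$$
0\le\int_U\big[r(f_k(y),y)-r(f^*(y),y)\big]\,dy\le\mathcal E(f_k)-\mathcal E^*\to0 .
$$

Along a subsequence the integrand tends to zero almost everywhere. By stability, $f_k\to f^*$ almost everywhere in $U$. Hence $f^*$ satisfies (2.1) on a set of full measure in $U$, and by continuity on all of $U$.

A cyclically monotone map is a selection of the subdifferential of a convex function (Rockafellar, 1970, Theorem 24.8). Being $C^1$, the map $f^*$ is the gradient of that function on $U$, and $Df^*$ is its Hessian. ∎

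Let $\mathcal D$ be the space of signed measures with $C_c^\infty$ densities in class (T), and of finitely supported signed measures in class (S). Let $\mathcal D_+$ be its nonnegative cone. For $\phi\in\mathcal D$ put

$$
F_\phi(c)=\int L(c,x)\,d\phi(x).
$$

This function is $C^2$, and so is $r$ for priors in $\mathcal D_+$. In class (T) the reason is that derivatives can be moved onto the density. For a fixed point $c$, define linear maps on $\mathcal D$ by

$$
V(\phi)=\nabla F_\phi(c),\qquad A(\phi)=\nabla^2F_\phi(c),\qquad B(\phi)e_j=V\big((x_j-c_j)\phi\big).
$$

In class (S), differentiating the identity $\nabla_cL(c,x)|_{x=c}=0$ gives, locally uniformly in $c$,

$$
\nabla_cL(c,x)=-M(c)(x-c)+O(\|x-c\|^2). \tag{C.2}
$$

**Lemma C.3.** *For every $c$, we have $V(\mathcal D_+)=\mathbb R^n$, and $\mathcal D_+\cap\ker V$ spans $\ker V$.*

*Proof.* If the convex cone $V(\mathcal D_+)$ is not $\mathbb R^n$, there is $e\ne0$ with $\langle e,V(\phi)\rangle\ge0$ on $\mathcal D_+$. In class (T), this says $\partial_e\ell\le0$ in the sense of distributions, contradicting $\ell(e)>\ell(0)$. In class (S), it contradicts (C.2) for $\phi=\delta_{c+se}$ and small $s>0$.

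Given $\phi\in\ker V$, choose $\phi_1\in\mathcal D_+$ with $\phi+\phi_1\ge0$, and then $\phi_2\in\mathcal D_+$ with $V(\phi_2)=-V(\phi_1)$. Then $\phi=(\phi+\phi_1+\phi_2)-(\phi_1+\phi_2)$ is the required decomposition. ∎

**Lemma C.4 (The quadratic identity).** *Assume condition 2 for the priors in $\mathcal D_+$. If $c$ is a stable minimizer of $F_q$ for some $q\in\mathcal D_+$, then*

$$
B(\phi)A(\phi')+B(\phi')A(\phi)\ \text{ is symmetric for all }\phi,\phi'\in\ker V. \tag{C.3}
$$

*Proof.* Take the prior $dP(x)\propto dq(x)/p(0\mid x)$. Up to a positive factor depending only on $y$,

$$
r(c',y)=\int L(c',x)\,e^{\langle y,x-c\rangle/\sigma^2}\,dq(x).
$$

Implicit differentiation gives $Df^*(0)=-\sigma^{-2}A(q)^{-1}B(q)$, which is symmetric by Lemma C.2. Multiplying on both sides by $A(q)$ shows that $B(q)A(q)$ is symmetric.

If $\phi\in\mathcal D_+\cap\ker V$, Lemma C.1 allows us to replace $q$ by $q+\varepsilon\phi$ for all small $\varepsilon>0$. The coefficient of $\varepsilon^2$ shows that $B(\phi)A(\phi)$ is symmetric. Applying this to $\phi$, $\phi'$ and $\phi+\phi'$ gives (C.3) on $\mathcal D_+\cap\ker V$. Bilinearity and Lemma C.3 extend it to $\ker V$. ∎

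We will use the following fact repeatedly.

> **(∗)** A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them.

### C.4 Proof of Theorem 4.1: translation-invariant losses

**Step 1: a stable minimizer exists.** Let $\mathbb B$ be the closed unit ball and let $\delta=\inf_{\|u\|\ge1/2}\ell(u)>0$. A narrow mollifier $q_0$ at the origin satisfies $F_{q_0}(0)<\delta$, and $F_{q_0}(c)\ge\delta$ for $\|c\|\ge1$.

At any point, Lemma C.3 supplies $n$ functions $F_\phi$, with $\phi\in\mathcal D_+$, whose gradients are independent. They form an injective immersion near that point. If $c\ne c'$, a narrow mollifier $\phi$ at $c$ has $F_\phi(c)<F_\phi(c')$, and this persists for nearby pairs. By compactness of $\mathbb B\times\mathbb B$, there are $\phi_1,\dots,\phi_N\in\mathcal D_+$ such that $\Theta=(F_{\phi_1},\dots,F_{\phi_N})$ is an injective immersion on $\mathbb B$.

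The function

$$
G(t)=\min_{c\in\mathbb B}\ \{F_{q_0}(c)+\langle t,\Theta(c)\rangle\}
$$

is finite and concave on $\mathbb R^N$. By Alexandrov's theorem it has a second-order expansion at almost every $t$. Choose such a $t$ with positive entries and $G(t)<\delta$. Put $q=q_0+\sum_kt_k\phi_k$, and let $c$ minimize $F_q$ on $\mathbb B$. Then $\nabla G(t)=\Theta(c)$. So there is $C$ such that, for all small $h$ and all $c'\in\mathbb B$,

$$
F_q(c')+\langle h,\Theta(c')\rangle\ge G(t+h)\ge F_q(c)+\langle h,\Theta(c)\rangle-C\|h\|^2 .
$$

Taking $h=-\varepsilon(\Theta(c')-\Theta(c))$, with $\varepsilon>0$ small and fixed, gives

$$
F_q(c')-F_q(c)\ge\tfrac\varepsilon2\|\Theta(c')-\Theta(c)\|^2 .
$$

Outside the interior of $\mathbb B$ we have $F_q\ge\delta>F_q(c)$. Since $\Theta$ is an injective immersion, $c$ is a stable minimizer.

After translating $q$ we may take $c=0$. Thus (C.3) holds with

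$$
V_i(\phi)=-\langle\partial_i\ell,\phi\rangle,\qquad A_{ij}(\phi)=\langle\partial_i\partial_j\ell,\phi\rangle,\qquad B_{ij}(\phi)=-\langle x_j\partial_i\ell,\phi\rangle,
$$

where derivatives are taken in the sense of distributions.

**Step 2: some $\phi_0$ has $V(\phi_0)=0$, $B(\phi_0)=0$ and $A(\phi_0)\ne0$.** Otherwise, by (∗), each $\partial_i\partial_j\ell$ is a linear combination of the distributions $\partial_k\ell$ and $x_l\partial_k\ell$. Then $v=\nabla\ell$ solves a system

$$
\partial_jv=T_j(x)v,\qquad j=1,\dots,n,
$$

whose matrices $T_j$ are affine in $x$. We have $v\in H^{-1}_{\rm loc}$, and the system shows that $v\in H^s_{\rm loc}$ implies $v\in H^{s+1}_{\rm loc}$. Hence $v$ is smooth. Since $0$ minimizes $\ell$, we have $v(0)=0$. Uniqueness for linear differential equations along rays gives $v\equiv0$, a contradiction.

**Step 3: $\ell$ is constant on ellipsoids.** Put $M=A(\phi_0)$, a nonzero symmetric matrix. By (C.3), $B(\phi)M$ is symmetric for every $\phi\in\ker V$. Pairing it with a skew-symmetric matrix $\Omega$ shows that the distribution $(\Omega Mx)\cdot\nabla\ell$ vanishes on $\ker V$. By (∗), there is a constant vector $z$ such that

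$$
(\Omega Mx+z)\cdot\nabla\ell=0 .
$$

So $\ell$ is invariant under the flow of this affine vector field, as a distribution and hence pointwise. The flow must fix the origin, which is the only zero of $\ell$. Therefore $z=0$, and

$$
\ell(e^{t\Omega M}x)=\ell(x)\qquad\text{for all }t,\ x\text{ and skew-symmetric }\Omega. \tag{C.4}
$$

We claim that $M$ is definite. If not, there is $k\ne0$ with $k^TMk=0$. We apply (C.4) with $\Omega=kb^T-bk^T$, choosing $b$ as follows.

- If $Mk\ne0$, choose $b$ with $b^TMk=1$. Then $\Omega Mk=k$, so $\ell(k)=\ell(e^tk)$ for all $t$. Letting $t\to-\infty$ gives $\ell(k)=0$.
- If $Mk=0$, choose $b$ with $b^TMb\ne0$. Then $e^{t\Omega M}=I+t\,kb^TM$, and a suitable $t$ maps $\varepsilon b$ to $\varepsilon b+k$. Letting $\varepsilon\to0$ gives $\ell(k)=0$.

Both conclusions are impossible. Changing the sign of $\phi_0$ if needed, we have $M\succ0$.

Let $S=M^{1/2}$. In the coordinates $\tilde x=Sx$, (C.4) is invariance under $SO(n)$, which acts transitively on spheres because $n\ge2$. Hence $\ell(x)=\rho(\frac12x^TMx)$ for a continuous function $\rho$. Under this change of coordinates,

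$$
V=S\tilde V,\qquad A=S\tilde AS,\qquad B=S\tilde BS^{-1}.
$$

So (C.3) is preserved, and we may assume $M=I$.

**Step 4: the profile.** Write $s=\|x\|^2/2$. For $a\in C_c^\infty(0,\infty)$ and a traceless symmetric matrix $Q$, let

$$
\phi_{a,Q}(x)=\|x\|^{-n-2}\,a(s)\,x^TQx .
$$

This density is even, so $V(\phi_{a,Q})=0$. If $\rho$ is smooth, then $\nabla\ell=\rho'x$ and $\nabla^2\ell=\rho'I+\rho''xx^T$. On the unit sphere,

$$
\int\theta^TQ\theta\,d\theta=0,\qquad \int\theta\theta^T(\theta^TQ\theta)\,d\theta=C_nQ,
$$

with $C_n>0$. Polar coordinates therefore give

$$
B(\phi_{a,Q})=-C_n\langle\rho',a\rangle Q,\qquad A(\phi_{a,Q})=C_n\langle\rho'',a\rangle Q .
$$

These identities extend to continuous $\rho$ by locally uniform approximation.

Take $Q_1=e_1e_1^T-e_2e_2^T$ and $Q_2=e_1e_2^T+e_2e_1^T$, which do not commute. For $\phi=\phi_{a_1,Q_1}+\phi_{a_2,Q_2}$, both $A(\phi)$ and $B(\phi)$ are symmetric, so (C.3) says that they commute. Hence

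$$
\langle\rho',a_1\rangle\langle\rho'',a_2\rangle=\langle\rho'',a_1\rangle\langle\rho',a_2\rangle\qquad\text{for all }a_1,a_2 .
$$

Since $\rho$ is not constant, we can fix $a_1$ with $\langle\rho',a_1\rangle\ne0$. We obtain $\rho''=-\kappa\rho'$ on $(0,\infty)$ for a constant $\kappa$. Thus $\rho'=we^{-\kappa s}$, and $\rho(0)=0$ gives $\rho=w\chi_\kappa$. Positivity of $\rho$ gives $w>0$, which proves (4.1). ∎

### C.5 Proof of Theorem 4.1: smooth losses

Every $c$ is a stable minimizer of $F_{\delta_c}$, so (C.3) holds at every $c$. Write $u=x-c$, $M=M(c)$ and $v=\nabla_cL(c,x)$.

**Step 1: the direction of the gradient.** Fix $c$. We have $V(\delta_c)=0$, $B(\delta_c)=0$ and $A(\delta_c)=M$. By (C.3), the matrix $\int v(Mu)^Td\phi$ is symmetric for all $\phi\in\ker V$. By (∗), each entry of $v(Mu)^T-(Mu)v^T$, as a function of $x$, is a linear combination of the entries of $v$.

By (C.2), each such entry is $O(\|u\|^2)$, whereas a nontrivial combination of the entries of $v$ has a nonzero linear term. So the matrix vanishes, and

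$$
\nabla_cL(c,x)=-\omega(c,x)\,M(c)(x-c),\qquad x\ne c. \tag{C.5}
$$

The scalar $\omega=-\langle v,u\rangle/\langle Mu,u\rangle$ is $C^2$ off the diagonal. By (C.2), it tends to $1$ at the diagonal.

**Step 2: the scalar factor.** Fix $c$ and put $\xi=\nabla_c\omega$. Let $\mathcal K$ consist of the $\phi\in\ker V$ with no atom at $c$. For these, $\int\omega u\,d\phi=0$. Define

$$
m(\phi)=\int\omega\,d\phi,\qquad C(\phi)=\int\omega\,uu^Td\phi,\qquad E(\phi)=\int u\,\xi^Td\phi .
$$

Differentiate (C.5) in $c$ and integrate against $\phi\in\mathcal K$. The terms containing derivatives of $M$ vanish because $\int\omega u\,d\phi=0$. Thus

$$
A=M(mI-E),\qquad B=-MC .
$$

By (C.3), $AB^T=-M(mC-EC)M$ is symmetric. So $E(\phi)C(\phi)$ is symmetric, and by polarization so is

$$
E(\phi)C(\phi')+E(\phi')C(\phi),\qquad \phi,\phi'\in\mathcal K .
$$

Since $\omega>0$ near $u=0$, the functions $\omega u_i$ and $\omega u_iu_j$, $i\le j$, are linearly independent. Hence for each $j$ there is $\phi'\in\mathcal K$ with $C(\phi')=e_je_j^T$. It follows that $E_{ij}(\phi)=0$ for $i\ne j$ whenever $\phi\in\mathcal K$ and $C(\phi)=0$. By (∗),

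$$
u_i\,\xi_j=\omega\,\pi_{ij}(u),\qquad i\ne j,\quad u\ne0,
$$

for a polynomial $\pi_{ij}$ of degree at most two. This polynomial vanishes on a nonempty open subset of the hyperplane $u_i=0$, so it is divisible by $u_i$. Dividing by $u_i$ and using continuity, we obtain

$$
\nabla_c\omega(c,x)=\omega(c,x)\,\zeta(c,x),\qquad x\ne c,
$$

where $\zeta(c,\cdot)$ is affine.

Given $c_0$, choose $n+1$ affinely independent points $x_i\ne c_0$ with $\omega(c_0,x_i)>0$. For $c$ near $c_0$ we have $\zeta(c,x_i)=\nabla_c\log\omega(c,x_i)$. The coefficients of the affine map $\zeta(c,\cdot)$ are fixed linear combinations of these fields, so they are $C^1$ and curl-free in $c$. By the Poincaré lemma there are $C^2$ maps $k:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^n$ with

$$
\zeta(c,x)=\nabla_c\big(k(c)+\langle h(c),x\rangle\big).
$$

Therefore $\omega(c,x)e^{-k(c)-\langle h(c),x\rangle}$ is constant in $c$ on the connected set $\mathbb R^n\setminus\{x\}$. Letting $c\to x$ identifies the constant as $w_0(x)=e^{-k(x)-\langle h(x),x\rangle}>0$. With $N=e^kM$, which is $C^2$ and positive definite,

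$$
\nabla_cL(c,x)=-w_0(x)\,e^{\langle h(c),x\rangle}N(c)(x-c). \tag{C.6}
$$

**Step 3: integration.** Define one-forms $\theta_j=\sum_iN_{ij}\,dc_i$ and $\eta=\sum_jc_j\theta_j$. By (C.6), the form $e^{\langle h,x\rangle}(\sum_jx_j\theta_j-\eta)$ is closed for every $x$. That is,

$$
\Big(\sum_jx_j\,dh_j\Big)\wedge\Big(\sum_jx_j\theta_j-\eta\Big)+\sum_jx_j\,d\theta_j-d\eta=0 .
$$

The part of degree two in $x$ says that $(Dh)^Tx$ is a multiple of $Nx$ for every $x$. Every nonzero vector is then an eigenvector of $N^{-1}(Dh)^T$. So $dh_j=\lambda\theta_j$ for a scalar $C^1$ function $\lambda(c)$.

The part of degree one gives $d\theta_j=\lambda\,\theta_j\wedge\eta$. Consequently,

$$
0=d(dh_j)=d(\lambda\theta_j)=(d\lambda-\lambda^2\eta)\wedge\theta_j\qquad\text{for all }j .
$$

The $\theta_j$ are independent and $n\ge2$, so $d\lambda=\lambda^2\eta$. By uniqueness for this equation along lines, $\lambda$ vanishes either everywhere or nowhere.

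*Case $\lambda\equiv0$.* Then $h$ is constant and $d\theta_j=0$. Since $N$ is symmetric, $N=\nabla^2H$ for a strictly convex function $H$. Now $\nabla_cD_H(x,c)=-\nabla^2H(c)(x-c)$, and both $L$ and $D_H$ vanish at $c=x$. So (C.6) gives

$$
L(c,x)=w_0(x)e^{\langle h,x\rangle}D_H(x,c).
$$

*Case $\lambda\ne0$.* Let $\kappa=\operatorname{sign}\lambda$. Since $Dh=\lambda N$ is symmetric, we can write $h=\kappa\nabla H$, with $\nabla^2H=|\lambda|N\succ0$. Moreover,

$$
d\log|\lambda|=\lambda\eta=\sum_jc_j\,dh_j=\kappa\,d\big(\langle c,\nabla H\rangle-H\big).
$$

Hence $1/|\lambda|=C_0\exp(\kappa H(c)-\kappa\langle c,\nabla H(c)\rangle)$ for a constant $C_0>0$. Substituting $N=\nabla^2H/|\lambda|$ in (C.6) gives

$$
\nabla_cL(c,x)=C_0\,w_0(x)\,e^{\kappa H(x)}\,e^{-\kappa D_H(x,c)}\,\nabla_cD_H(x,c).
$$

Integrating from $c=x$ yields (3.1) with $w=C_0w_0e^{\kappa H}$. This completes the proof of Theorem 4.1. Only priors in $\mathcal D_+$ were used, which proves its last assertion. ∎

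### C.6 Proof of Theorem B.1

Assume condition 2. Fix $c$, $x$ and $y_0$, and put $\varrho(y)=p(y\mid x)/p(y\mid c)$. For the prior proportional to $\delta_c+\varepsilon\delta_x$, the Bayes estimate minimizes $L(\cdot,c)+\varepsilon\varrho(y)L(\cdot,x)$. By Lemma C.1, for small $\varepsilon$ this function has a stable minimizer at $y=y_0$, which tends to $c$ as $\varepsilon\to0$. Implicit differentiation gives

$$
\varepsilon^{-1}Df^*(y_0)\longrightarrow-M(c)^{-1}\,\nabla_cL(c,x)\,\nabla\varrho(y_0)^T .
$$

By Lemma C.2, the limit is symmetric and positive semidefinite.

Put $x=c+se$, divide by $s^2$, and let $s\to0$. By (C.2), the matrix $e(Ge)^T$ is symmetric and positive semidefinite for every $e$, where $G_{ij}=\partial_{y_i}\partial_{x_j}\log p$ is evaluated at $(y_0,c)$. Hence $G=\lambda(x,y)I$ everywhere, with $\lambda\ge0$. For any $k$, choose $i\ne k$. Then

$$
\partial_{x_k}\lambda=\partial_{x_k}G_{ii}=\partial_{x_i}G_{ik}=0,\qquad \partial_{y_k}\lambda=\partial_{y_k}G_{ii}=\partial_{y_i}G_{ki}=0 .
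$$

So $\lambda$ is constant, which gives the form (B.1). If $\lambda=0$, normalization would make $p$ independent of $x$. Therefore $\lambda>0$.

Under (B.1), the proof of Lemma C.4 is unchanged, with $\sigma^{-2}$ replaced by $\lambda$. Appendix C.5 then shows that $L$ has the form (3.1).

Conversely, under (B.1) the posteriors of a prior $P$ are those of Gaussian noise with variance $1/\lambda$, for the prior proportional to $e^{\lambda\|x\|^2/2-a(x)}\,dP(x)$. Theorem 3.1 then provides a Bayes denoiser that is a proximal operator. ∎
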